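# THE DISTANCE BETWEEN SPLINES AND PSEUDO-SPLINES ON THE SPHERE

Claude

*Autonomous unpublished manuscript*

**Abstract.** To obtain kernels in closed form, Wahba replaced the thin plate functional $J_m$ on the sphere by an equivalent functional $Q_m$, and called the resulting fits pseudo-splines. We determine what this replacement costs when the data are point values and the order $m>1$ is fixed. The influence matrices of the spline and the pseudo-spline with the same smoothing parameter $\lambda$ are within a bounded Frobenius distance, independently of $\lambda$ and of the number and position of the stations. In the Gaussian model for which the spline is the Bayes estimate, the excess mean square error of the pseudo-spline, *summed* over all stations, is at most a fixed number of error variances. It tends to $(2m-1)^4/(8m)$ error variances if $\lambda\to0$ and the stations follow any continuous positive density at the scale of the smoother. Even so, the data can carry unbounded evidence about which of the two Gaussian models is right. The Kullback–Leibler divergence between the two laws of the data contrasts is

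$$\frac{(2m-1)^4}{32\pi}\int_S\log\frac1{\rho(P)}\,dP+O(1),$$

uniformly over all designs and noise levels. Here $\rho$ is an explicit local bandwidth, which for exact data is the distance to the nearest station, truncated at 1.

**Key words.** splines on the sphere, pseudo-splines, influence matrix, misspecified covariance

**1. Introduction.** Suppose that a field such as the 500 millibar height is recorded at $n\ge2$ distinct stations $P_1,\dots,P_n$ on the unit sphere $S$, and that two analysts draw maps from the same readings $z_1,\dots,z_n$. One uses the thin plate spline of Wahba [17]. The other uses the pseudo-spline which she offered in its place. How far apart are the maps, and can the readings show which analyst has the right model? Real networks are crowded in some regions and empty in others, so we want answers for every arrangement of the stations.

Let $u_{\nu k}$ be the coefficients of $u$ in orthonormal spherical harmonics, and fix a real $m>1$. The two functionals are

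$$J_m(u)=\sum_{\nu\ge1}\sum_{|k|\le\nu}\omega_\nu^{2m}u_{\nu k}^2,\qquad Q_m(u)=\sum_{\nu\ge1}\sum_{|k|\le\nu}\frac{u_{\nu k}^2}{\xi_\nu},$$

where

$$\omega_\nu=\sqrt{\nu(\nu+1)},\qquad \xi_\nu=\frac{\Gamma(\nu+1)}{(\nu+\frac12)\,\Gamma(\nu+2m)}.$$

When $2m$ is an integer these are the functionals of [17]. Both are finite on the same Sobolev space $\mathcal H_m(S)$, and we write $K_m$ and $R_m$ for their reproducing kernels. The spline $u_\lambda$ minimizes

$$\text{A)}\quad J_m(u)\ \text{ subject to }u(P_i)=z_i,\ \ i=1,\dots,n\qquad(\lambda=0),$$

$$\text{B)}\quad \frac1n\sum_{i=1}^n(u(P_i)-z_i)^2+\lambda J_m(u)\qquad(\lambda>0).$$

The pseudo-spline $\hat u_\lambda$ solves the same problem with $Q_m$ in place of $J_m$. The influence matrices $A(\lambda)$ and $\hat A(\lambda)$ take the data to the fitted values at the stations.

Each fit is a Bayes estimate (see Wahba [18]) in a model

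$$z_i=d+X(P_i)+\varepsilon_i .\tag{1.1}$$

Here $d$ is an unknown constant and $X$ is a centered Gaussian field. The errors $\varepsilon_i$ are $\mathcal N(0,\sigma^2)$, independent of each other and of $X$, with $\sigma^2=n\lambda$. The covariance of $X$ is $K_m$ in the *spline model* and $R_m$ in the *pseudo-spline model*. A common scale factor has been set equal to 1. Expectations $E$ refer to the spline model. For $\lambda>0$ the total cost of using the pseudo-spline, in units of one error variance, is

$$\mathcal E(\lambda)=\frac1{\sigma^2}E\sum_{i=1}^n\Big\{\big(\hat u_\lambda(P_i)-d-X(P_i)\big)^2-\big(u_\lambda(P_i)-d-X(P_i)\big)^2\Big\}.$$

In the same units the spline's own error is $\operatorname{tr}A(\lambda)$, which can be nearly $n$.

We show that $\mathcal E(\lambda)$, the expected roughness $EJ_m(u_\lambda-\hat u_\lambda)$ and the Frobenius norm of $A(\lambda)-\hat A(\lambda)$ are bounded by a constant depending only on $m$. For networks which are dense at the scale of the smoother, in the sense of (5.1) below, $\mathcal E(\lambda)$ has a limit that does not depend on the density of the stations. For $m=2$ this limit is $81/16$, so the closed form costs about five error variances in total over the whole globe.

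To answer the second question, let $N(P,r)$ be the number of stations in the closed cap $D(P,r)$ with center $P$ and geodesic radius $r$. Define

$$\rho(P)=\min\Big\{1,\ \inf\{r>0:\ N(P,r)\ge1,\ \ r^{2m-2}N(P,r)\ge n\lambda\}\Big\},\tag{1.2}$$

$$\ell(\lambda)=\frac1{4\pi}\int_S\log\frac1{\rho(P)}\,dP.\tag{1.3}$$

Since $d$ is unknown, we compare the models through the contrasts $z_i-\bar z$. We prove that the Kullback–Leibler divergence is $(2m-1)^4\ell(\lambda)/8+O(1)$, with a remainder bounded in terms of $m$ alone. The same number $\ell(\lambda)$ determines the error probability of the best test to within a constant factor.

Wahba justified the replacement by the equivalence of the two norms. Closed forms for a number of the original kernels have since been found; see Beatson and zu Castell [2]. Equivalence of norms bounds the *ratio* of the two mean square errors (Cleveland [5]). Stein [15] and Kirchner and Bolin [8] show that such ratios tend to 1 as the observations become dense, when the ratio of the spectra has a positive limit, and [15] gives rates on regular grids. These results do not bound $\mathcal E(\lambda)$ over all designs. A bound would be easy if the two Gaussian fields had equivalent laws. But the series test for equivalence (Arafat, Porcu, Bevilacqua and Mateu [1]; Li, Tang and Banerjee [10]) leads here to a harmonic series, so the laws are singular. In fact our bound on the roughness becomes false if point values are replaced by general linear functionals.

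The same borderline occurs for the range parameter of Matérn fields in four dimensions, where singularity was proved by Bolin and Kirchner [3] and by Pillai [12]. Logarithmic growth of the divergence on grids is observed numerically, in other borderline cases, in [19]. We know of no earlier formula for the divergence at this borderline with an exact constant and a remainder bounded over all designs.

Several of our tools are borrowed. For dense designs $\rho$ has the order of the local bandwidth of Silverman [14], and its definition follows the critical radius used by Shen [13] for Schrödinger operators. Inequality (3.1) is a variant of the sampling inequalities of Narcowich, Ward and Wendland [11]. Formula (3.5) is Calderón's reproducing formula, as used on manifolds by Geller and Mayeli [7]. Controlling a trace by an off-diagonal block is the method of Laptev and Safarov [9].

In § 2 we express the quantities to be estimated through two operators. In § 3 we prove the design-free bounds, in § 4 we compute the divergence, and in § 5 we find the limiting cost. Until § 5, the letter $C$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $m$, except where a particular family of designs is named. We do not compute these constants.

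**2. The two fits in operator form.** Let $\omega=\sqrt{-\Delta}$, which multiplies harmonics of degree $\nu$ by $\omega_\nu$. Let $\mathcal H$ be the space of functions in $\mathcal H_m(S)$ with integral zero, with

$$\langle u,v\rangle=\int_S(\omega^mu)(\omega^mv)\,dP,\qquad \|u\|^2=J_m(u).$$

For operators, $\|\cdot\|_q$ is the Schatten norm, so that $\|\cdot\|_2$ is the Hilbert–Schmidt or Frobenius norm.

Let $B$ be the operator on $\mathcal H$ which multiplies harmonics of degree $\nu$ by $\beta_\nu=1-\omega_\nu^{2m}\xi_\nu$. Then $Q_m(u)=\langle u,(I-B)^{-1}u\rangle$. Log-convexity of $\Gamma$ gives $\Gamma(\nu+2m)\ge(\nu+1)^{2m-1}\Gamma(\nu+1)$, so $0<\beta_\nu<1$. From

$$\frac{\Gamma(\nu+2m)}{\Gamma(\nu+1)}=\nu^{2m-1}\Big(1+\frac{m(2m-1)}\nu+O(\nu^{-2})\Big)$$

we get

$$\beta_\nu=\frac c{\omega_\nu}+O(\nu^{-2}),\qquad c=\frac{(2m-1)^2}2.\tag{2.1}$$

In particular $\|B\|<1$. There are $2\nu+1$ harmonics of degree $\nu$, so $\|B\|_q$ is finite for $q>2$ but not for $q=2$. The operator $B-c\omega^{-1}$ is Hilbert–Schmidt, and $B^2-c^2\omega^{-2}$ is of trace class.

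Let $\mathcal Z$ be the space of vectors in $\mathbb R^n$ with sum zero, and let $w=(z_i-\bar z)\in\mathcal Z$. Let $L:\mathcal H\to\mathcal Z$ evaluate a function at the stations and subtract the mean of these values. This map is onto. The covariance operators of $w$ in the two models are

$$M=LL^*+\sigma^2I,\qquad \hat M=L(I-B)L^*+\sigma^2I .$$

By the normal equations for A) and B), both fits have mean $\bar z$ over the stations, and their components in $\mathcal H$ are $L^*M^{-1}w$ and $(I-B)L^*\hat M^{-1}w$. Their residual vectors are $\sigma^2M^{-1}w$ and $\sigma^2\hat M^{-1}w$. Put

$$U=M^{-1/2}L,\qquad \Pi=U^*U,\qquad F=UBU^*,\qquad \zeta=M^{-1/2}w.$$

Then $UU^*=I-\sigma^2M^{-1}$, so $0\le\Pi\le I$, and $\Pi$ is a projection when $\lambda=0$. Also

$$\hat M=M^{1/2}(I-F)M^{1/2},\qquad U^*(I-F)^{-1}=(I-\Pi B)^{-1}U^*.\tag{2.2}$$

The two components are therefore $U^*\zeta$ and $(I-B)(I-\Pi B)^{-1}U^*\zeta$. Their difference is

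$$e=(I-\Pi)GU^*\zeta,\qquad G=B(I-\Pi B)^{-1},$$

and $(A-\hat A)z=Le$.

Let $T=(\Pi-\Pi^2)^{1/2}$, so that $T^2=\sigma^2U^*M^{-1}U$. Since $L(I-\Pi)=\sigma^2M^{-1/2}U$, we have $|L(I-\Pi)y|=\sigma\|Ty\|$ for $y\in\mathcal H$. In the spline model $\zeta$ is standard normal on $\mathcal Z$. The spline's error vector $\varepsilon-\sigma^2M^{-1}w$ is uncorrelated with $w$, so $\mathcal E(\lambda)=\sigma^{-2}E|Le|^2$. It follows that

$$\begin{aligned}EJ_m(u_\lambda-\hat u_\lambda)&=\|(I-\Pi)G\Pi^{1/2}\|_2^2,\\ \mathcal E(\lambda)&=\|TG\Pi^{1/2}\|_2^2,\\ \|A-\hat A\|_2^2&=\|TGT\|_2^2.\end{aligned}\tag{2.3}$$

Each of these is at most $\|(I-\Pi)^{1/2}G\Pi^{1/2}\|_2^2$. Finally,

$$G=c\omega^{-1}+Y,\qquad Y=(B-c\omega^{-1})+B\Pi B(I-\Pi B)^{-1},\tag{2.4}$$

and $\|Y\|_2\le C$ because $\|B\Pi B\|_2\le\|B\|_4^2$. It remains to understand how $\Pi$ interacts with $\omega^{-1}$.

**3. Design-free bounds for the difference of the fits.** We show that, on average over $P$, the operator $\Pi$ keeps features near $P$ which are wider than $\rho(P)$ and removes those which are narrower. Observe that $\rho$ is 1-Lipschitz, because $D(P,r)\subset D(P',r+\operatorname{dist}(P,P'))$.

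*A sampling inequality.* We claim that there is an $\epsilon_0\in(0,1)$, depending only on $m$, with the following property. Suppose that $0<r\le\epsilon_0\min(R,1)$ and that $\rho\le r$ on $D(P,2R)$. If $v\in\mathcal H_m(S)$ and $a\in\mathbb R^n$ satisfy $v(P_i)=\sigma^2a_i$ for all $i$, then

$$\int_{D(P,R)}v^2\le Cr^{2m}\big(J_m(v)+\sigma^2|a|^2\big).\tag{3.1}$$

To see this, treat two opposite hemispheres separately, using stereographic coordinates on a slightly larger fixed cap about each. Lengths and areas change by bounded factors. Let $|v|_m$ be the top order Sobolev seminorm in these coordinates, in the Slobodeckij form if $m$ is not an integer. It ignores constants, so $|v|_m^2\le CJ_m(v)$.

Take a grid of squares of side $\theta r$, with $\theta$ to be chosen, and keep the squares $\Sigma$ which meet the part of $D(P,R)$ in the hemisphere. If $\epsilon_0$ is small in terms of $\theta$, they lie in the chart and in $D(P,2R)$. By the Bramble–Hilbert lemma for real orders [6] and Sobolev's inequality, on each square there is a polynomial $q$ of degree less than $m$ with

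$$\sup_\Sigma|v-q|\le C(\theta r)^{m-1}|v|_{m,\Sigma}.$$

Write $|a|_\Sigma^2=\sum_{P_i\in\Sigma}a_i^2$. By (1.2), every cap of radius $r$ inside $\Sigma$ contains at least $\max(1,\sigma^2r^{2-2m})$ stations. One of them therefore has

$$v(P_i)^2\le\sigma^2r^{2m-2}|a|_\Sigma^2.$$

For large $\theta$, such stations come within $Cr$ of every point of $\Sigma$, with $C$ independent of $\theta$. By Markov's inequality for derivatives of polynomials, we can fix $\theta$ so that $\sup_\Sigma|q|$ is at most twice the maximum of $|q|$ at these stations. Thus

$$\sup_\Sigma v^2\le Cr^{2m-2}\big(|v|_{m,\Sigma}^2+\sigma^2|a|_\Sigma^2\big).$$

Multiplying by the area of $\Sigma$ and summing over the squares proves (3.1).

Define the seminorm $\Theta(y)=\langle y,(I-\Pi)y\rangle^{1/2}\le\|y\|$. Under the same hypotheses on $r$ and $R$,

$$\Theta(y)\le Cr^m\|\omega^{2m}y\|_{L^2}\quad\text{if }\omega^{2m}y\in L^2\text{ is supported in }D(P,R).\tag{3.2}$$

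Indeed, put $a=M^{-1}Ly$ and $v=(I-\Pi)y=y-L^*a$. Then $Lv=\sigma^2a$, and

$$\|v\|^2+\sigma^2|a|^2=\Theta(y)^2=\int_S(\omega^{2m}y)\,v.$$

Subtracting from $v$ its mean over the stations does not change the integral, and makes $v(P_i)=\sigma^2a_i$. Now apply the Schwarz inequality and (3.1).

*Localized test functions.* For a function $\chi$ on $(0,\infty)$ write

$$\chi(t\omega)\delta_P=\sum_{\nu\ge1}\frac{2\nu+1}{4\pi}\,\chi(t\omega_\nu)\,\mathsf P_\nu(\cos\operatorname{dist}(P,\cdot)),$$

where $\mathsf P_\nu$ is the Legendre polynomial. Fix an integer $\kappa>m+1$. Every $\chi\in C_c^\infty(0,\infty)$ can be written as $\sum_{k\ge0}\chi_k$, where $\chi_k$ is an even Schwartz function whose Fourier transform is supported in $[-2^k,2^k]$, and

$$|\chi_k(x)|\le C_\chi2^{-\kappa k}x^{2\kappa}(1+x)^{-4\kappa},\qquad x\ge0.$$

To obtain the $\chi_k$, apply a smooth dyadic partition of unity to the Fourier transform of $x^{-2\kappa}\chi(|x|)$, transform back, and multiply the pieces by $x^{2\kappa}$.

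The kernel of $\cos(t\omega)$ vanishes at distances greater than $|t|$ (finite propagation speed [4]). Since $\chi_k(0)=0$, Fourier inversion gives

$$\operatorname{supp}\,\chi_k(t\omega)\delta_P\subset D(P,2^kt).\tag{3.3}$$

Parseval's identity and $|\mathsf P_\nu|\le1$ give, for $0<t\le1$ and $|j|\le m$,

$$\|\omega^j\chi_k(t\omega)\delta_P\|_{L^2}\le C_\chi2^{-\kappa k}t^{-j-1},\qquad \sup|\chi_k(t\omega)\delta_P|\le C_\chi2^{-\kappa k}t^{-2}.\tag{3.4}$$

Now fix a real smooth $\psi$, supported in $[\frac12,1]$, with $\int x\psi(x)^2dx=1$. Put

$$f=f_{P,t}=t\,\omega^{-m}\psi(t\omega)\delta_P,\qquad d\tau=dP\,\frac{dt}t\quad\text{on }S\times(0,1).$$

Since $\langle f_{P,t},y\rangle=t(\omega^m\psi(t\omega)y)(P)$, we have the identities of operators on $\mathcal H$

$$\int_Sf_{P,t}\otimes f_{P,t}\,dP=t^2\psi(t\omega)^2,\qquad \int t^{j-2}f\otimes f\,d\tau=c_j\omega^{-j}\quad(j=0,1,2),\tag{3.5}$$

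where $c_j=\int x^{j-1}\psi(x)^2dx$ and $c_2=1$. A Riemann sum gives

$$\|f_{P,t}\|^2=t^2\sum_{\nu\ge1}\frac{2\nu+1}{4\pi}\psi(t\omega_\nu)^2=\frac1{2\pi}+O(t).\tag{3.6}$$

Let $\Omega=\{(P,t):\rho(P)\le t<1\}$.

*Scales below $\rho$.* Let $t<\rho(P)$. Decomposing $\chi(x)=x^{-m}\psi(x)$ gives $f=\sum f_k$, where $f_k=t^{m+1}\chi_k(t\omega)\delta_P$ is supported in $D(P,2^kt)$ and

$$\|f_k\|\le C2^{-\kappa k},\qquad \sup|f_k|\le C2^{-\kappa k}t^{m-1}.$$

If $2^kt<\rho(P)$, then by (1.2) the support contains at most $\sigma^2\rho(P)^{2-2m}$ stations. In that case $Uf_k=0$ if $\sigma=0$, while for $\sigma>0$

$$|Uf_k|^2\le\sigma^{-2}\sum_if_k(P_i)^2\le C4^{-\kappa k}(t/\rho(P))^{2m-2}.$$

If $2^kt\ge\rho(P)$ we use $|Uf_k|\le\|f_k\|$. In all cases $|Uf_k|\le C2^{-\kappa k}(2^kt/\rho(P))^{m-1}$. Summing over $k$,

$$\langle f,\Pi f\rangle\le C(t/\rho(P))^{2m-2},\qquad t<\rho(P).\tag{3.7}$$

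The integral of the right side over $\Omega^c$ with respect to $\tau$ is bounded.

*Scales above $\rho$.* This time decompose $\chi(x)=x^m\psi(x)$. Then $f=\sum y_k$, where $\omega^{2m}y_k=t^{1-m}\chi_k(t\omega)\delta_P$ is supported in $D(P,R)$, $R=2^kt$, and

$$\|y_k\|\le C2^{-\kappa k},\qquad\|\omega^{2m}y_k\|_{L^2}\le C2^{-\kappa k}t^{-m}.$$

Let $r_k=r_k(P,t)>0$ be the maximum of $\rho$ on $D(P,2R)$. If $r_k\le\epsilon_0t$ we apply (3.2), and otherwise we use $\Theta(y_k)\le\|y_k\|$. This gives, for all $(P,t)$,

$$\Theta(f)\le C\sum_{k\ge0}2^{-\kappa k}(r_k/t)^m.\tag{3.8}$$

The bound need not be small when $t$ is much larger than $\rho(P)$, since the network may have a large hole near $P$. We show that each hole contributes only in proportion to its area.

For $(P,t)\in\Omega$ we have $r_k\le\rho(P)+2R\le3R$. On the cap of radius $r_k/2$ about a point where the maximum is attained, $r_k/2\le\rho\le5R$. This cap lies in $D(P,4R)$, so

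$$r_k^{2m}\le C\int_{D(P,4R)}\rho(P')^{2m-2}\,1\{\rho(P')\le5R\}\,dP'.$$

Integrating first in $P$ and then in $t$, and using $m>1$,

$$\int_\Omega\Big(\frac{r_k}t\Big)^{2m}d\tau\le C\int_S\rho(P')^{2m-2}\int_{\rho(P')/(5\cdot2^k)}^\infty4^kt^{2-2m}\,\frac{dt}t\,dP'\le C4^{mk}.$$

As $\kappa>m$, Minkowski's inequality bounds (3.8) in $L^2(\Omega,\tau)$. Together with (3.7) this proves

$$\int_\Omega\langle f,(I-\Pi)f\rangle\,d\tau+\int_{\Omega^c}\langle f,\Pi f\rangle\,d\tau\le C.\tag{3.9}$$

*Two consequences.* By (3.5), (3.9) and (3.6),

$$\operatorname{tr}(\Pi\omega^{-2})=\int\langle f,\Pi f\rangle\,d\tau=\int_\Omega\|f\|^2d\tau+O(1)=2\ell(\lambda)+O(1).\tag{3.10}$$

Next define $W:\mathcal H\to L^2(\tau)$ by $(Wy)(P,t)=t^{-1}\langle f_{P,t},y\rangle$. By (3.5), $W^*W=c_0I$ and

$$c_1\omega^{-1}=W^*(1_\Omega tW)+(1_{\Omega^c}tW)^*W.$$

The two integrals in (3.9) are $\|1_\Omega tW(I-\Pi)^{1/2}\|_2^2$ and $\|1_{\Omega^c}tW\Pi^{1/2}\|_2^2$. Multiply the last identity by $\Pi^{1/2}$ on the left and by $(I-\Pi)^{1/2}$ on the right. Each term then has bounded Hilbert–Schmidt norm, and taking adjoints gives

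$$\|(I-\Pi)^{1/2}\omega^{-1}\Pi^{1/2}\|_2\le C.\tag{3.11}$$

Combining (3.11) with (2.3) and (2.4), we have proved

THEOREM 1. *For each $m>1$ there is a constant $C_m$ such that, for all $n\ge2$, all distinct $P_1,\dots,P_n\in S$ and all $\lambda\ge0$,*

$$\|A(\lambda)-\hat A(\lambda)\|_2\le C_m.$$

*Moreover, in the spline model* (1.1),

$$EJ_m(u_\lambda-\hat u_\lambda)\le C_m\quad(\lambda\ge0),\qquad \mathcal E(\lambda)\le C_m\quad(\lambda>0).$$

For comparison, the interpolating spline itself has $EJ_m(u_0)=\operatorname{tr}\Pi=n-1$.

The theory in [17] allows arbitrary continuous linear functionals as data, but Theorem 1 does not extend that far. Let $e_j$ be orthonormal eigenvectors of $B$, with decreasing eigenvalues $b_j\sim c/\sqrt j$. Observe without error the integral of $u$ and the numbers $\langle u,e_j+e_{2j}\rangle$ for odd $j<2n$. The first formula of (2.3) still holds, with $\Pi$ the projection onto the span of these vectors. It splits into two-dimensional blocks, each contributing at least $(b_j-b_{2j})^2/4$. The sum is at least of order $\log n$. So Theorem 1 does not follow from the spectra of $J_m$ and $Q_m$ alone.

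**4. The evidence for one model against the other.** Let $x_1\ge\dots\ge x_{n-1}\ge0$ be the eigenvalues of $F$. Since $\|U\|\le1$, we have $x_j\le b_j$. Hence

$$x_j\le\|B\|<1,\qquad x_j\le Cj^{-1/2},\qquad \sum x_j^3\le C.$$

By (2.1), (3.10) and (3.11),

$$V:=\sum x_j^2=\operatorname{tr}(\Pi B^2)-\|(I-\Pi)^{1/2}B\Pi^{1/2}\|_2^2=2c^2\ell(\lambda)+O(1).\tag{4.1}$$

By (2.2), in suitable coordinates the contrasts have density $p_0=\prod\mathcal N(0,1)$ in the spline model and $p_1=\prod\mathcal N(0,1-x_j)$ in the pseudo-spline model. The Kullback–Leibler divergence is therefore

$$\mathcal K(\lambda)=\int p_0\log\frac{p_0}{p_1}=\frac12\sum\Big\{\frac{x_j}{1-x_j}+\log(1-x_j)\Big\}=\frac V4+O(1).\tag{4.2}$$

The smallest possible sum of the two error probabilities of a test is

$$\alpha(\lambda)=\int\min(p_0,p_1)=\int\sqrt{p_0p_1}\;e^{-|\Lambda|/2},\qquad\Lambda=\log\frac{p_0}{p_1}.$$

We have

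$$\int\sqrt{p_0p_1}=\prod(1-x_j)^{1/4}(1-x_j/2)^{-1/2}=e^{-V/16+O(1)}.$$

Under the probability density proportional to $\sqrt{p_0p_1}$, the variable $\Lambda$ is distributed as

$$\sum\Big\{\frac12\log(1-x_j)+\frac{x_j}{2-x_j}\,g_j^2\Big\},$$

with $g_j$ independent and standard normal. Its mean is $O(1)$ and its variance is $V/2+O(1)$. The third absolute central moments of its terms have a bounded sum.

For large $V$, the Berry–Esseen theorem puts the distribution function of $\Lambda$ within $O(V^{-3/2})$ of the normal one with the same mean and variance. The function $e^{-|x|/2}$ has bounded variation, so the mean of $e^{-|\Lambda|/2}$ is $\asymp V^{-1/2}$. For bounded $V$ that mean is bounded below by Jensen's inequality. Thus

$$\alpha(\lambda)\asymp(1+V)^{-1/2}e^{-V/16}.\tag{4.3}$$

The divergence is also tied to the cost $\mathcal E$. Differentiate

$$2\mathcal K=\operatorname{tr}(\hat M^{-1}M)-(n-1)+\log\det\hat M-\log\det M$$

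with respect to $\sigma^2=n\lambda$, and use the residual vectors given in § 2. The result is

$$-2\lambda\,\mathcal K'(\lambda)=\sigma^2\operatorname{tr}\big[(\hat M^{-1}-M^{-1})M(\hat M^{-1}-M^{-1})\big]=\mathcal E(\lambda).\tag{4.4}$$

This is a Gaussian case of an identity of Verdú [16]. Formulas (4.1)–(4.4) give

THEOREM 2. *Let $m>1$, and let $\ell$ be defined by* (1.2) *and* (1.3). *For all $n\ge2$, all distinct $P_1,\dots,P_n\in S$ and all $\lambda\ge0$, the laws of the contrasts in the spline and pseudo-spline models satisfy*

$$\mathcal K(\lambda)=\frac{(2m-1)^4}8\,\ell(\lambda)+O(1),$$

$$\alpha(\lambda)\asymp\frac{\exp\{-(2m-1)^4\ell(\lambda)/32\}}{\sqrt{1+\ell(\lambda)}}.$$

*For $0<\lambda_1<\lambda_2$,*

$$\int_{\lambda_1}^{\lambda_2}\mathcal E(\lambda)\,\frac{d\lambda}\lambda=\frac{(2m-1)^4}4\big(\ell(\lambda_1)-\ell(\lambda_2)\big)+O(1).$$

*The implied constants depend only on $m$.*

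Fitting a scale factor does not hide the difference between the models. If $\hat M$ is replaced by the multiple of itself which minimizes the divergence, then $\mathcal K$ falls by $\frac12(n-1)(y-\log(1+y))$, where

$$y=\frac1{n-1}\sum\frac{x_j}{1-x_j}=O(n^{-1/2}).$$

This change is $O(1)$.

The set $\{\rho<r\}$ has area at most $n\pi r^2$ for $r\le1$, so always $\ell\le\frac12\log n+O(1)$. For exact data this is attained whenever every point of $S$ is within $O(n^{-1/2})$ of a station. For $m=2$ such networks have

$$\mathcal K(0)=\frac{81}{16}\log n+O(1),\qquad \alpha(0)\asymp n^{-81/64}(\log n)^{-1/2}.$$

If instead the stations lie on a fixed curve of finite length, the same area is $O(r)$. The evidence then stays bounded however many stations are added.

**5. The limiting cost for dense networks.** Consider a sequence of designs and of parameters $\lambda>0$, with $h=\lambda^{1/(2m)}\to0$. Assume that there is a continuous positive probability density $p$ on $S$ such that, for each $\theta>0$,

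$$\frac{N(P,\theta h)}{n\pi\theta^2h^2}\to p(P)\quad\text{uniformly in }P.\tag{5.1}$$

For stations drawn independently from $p$, this holds almost surely if $nh^2/\log n\to\infty$, by Chernoff's bound applied on a fine net of centers. From now on constants may depend on $p$, and we discard finitely many terms of the sequence when necessary.

By (5.1), $\rho\asymp h$ uniformly on $S$. Applying (3.2) with $R=\pi$ to finite sums of harmonics shows that $\Pi\to I$ and $T\to0$ strongly. Hence $\|T(B-c\omega^{-1})\|_2\to0$ and $\|TB\|_4\to0$, so $\|TY\|_2\to0$. By (2.3) and (2.4), the limits of $\mathcal E(\lambda)$ and $\|A-\hat A\|_2^2$ are therefore $c^2$ times those of

$$\Phi=\|T\omega^{-1}\varphi(\Pi)^{1/2}\|_2^2,\tag{5.2}$$

with $\varphi(s)=s$ and $\varphi(s)=s(1-s)$ respectively.

*The local form of $\Pi$.* Fix $P$, and put

$$f[\gamma]=h^{m+1}\gamma(h\omega)\delta_P,\qquad s_P(x)=\frac{p(P)}{p(P)+x^{2m}}.$$

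We claim that

$$\big\|\Pi f[\gamma]-f[s_P\gamma]\big\|\to0\quad\text{for every }\gamma\in C_c^\infty(0,\infty).\tag{5.3}$$

Let $\chi=(1-s_P)\gamma$, so that $\gamma=(1+p(P)x^{-2m})\chi$. We must show that $(I-\Pi)f[\gamma]-f[\chi]\to0$. Decompose $\chi=\sum\chi_k$ as in § 3. By (3.4), the norms of $f[\chi_k]$ and $f[x^{-2m}\chi_k]$ are at most $C_\chi2^{-\kappa k}$, uniformly in $h$. So it is enough to fix $k$, put $\phi=f[\chi_k]$, and show that

$$v=(I-\Pi)\big(\phi+p(P)\lambda^{-1}\omega^{-2m}\phi\big)-\phi\to0 .$$

Since $I-\Pi=(I+\sigma^{-2}L^*L)^{-1}$, we have

$$(I+\sigma^{-2}L^*L)v=p(P)\lambda^{-1}\omega^{-2m}\phi-\sigma^{-2}L^*L\phi .$$

Take the inner product with $v$, and subtract from $v$ its mean over the stations. As $\int\phi=0$, this gives

$$\delta^2:=J_m(v)+\frac1{n\lambda}\sum_iv(P_i)^2=\frac1\lambda\Big\{p(P)\int_S\phi v-\frac1n\sum_i\phi(P_i)v(P_i)\Big\}.\tag{5.4}$$

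We may suppose $\delta>0$. In normal coordinates at $P$ set

$$\tilde\phi(x)=h^{1-m}\phi(hx),\qquad \tilde v(x)=\delta^{-1}h^{1-m}v(hx).$$

Both sequences are bounded in the Sobolev space of order $m$ on the disc $|x|<2^k+1$. For the top order seminorms this follows by scaling from $J_m(\phi)\le C_\chi$ and $J_m(v)\le\delta^2$. For the $L^2$ norms it follows from (3.4), and from (3.1) with $R=\pi$ and $r\asymp h$. Since $m>1$, the products $\tilde\phi\tilde v$ lie in a compact set of continuous functions. By (3.3) they are supported in $|x|\le2^k$.

In these coordinates (5.4) reads $\delta=\int\tilde\phi\tilde v\,d(\mu'-\mu'')$. Here $\mu'$ is $p(P)h^{-2}$ times surface area, and $\mu''$ has mass $1/(nh^2)$ at each station. Both measures converge vaguely to $p(P)\,dx$. For $\mu''$ this holds because (5.1) gives the limiting mass of every disc. Vague convergence is uniform on a compact set of continuous functions with a common compact support. Hence $\delta\to0$, which proves (5.3).

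*Evaluation of the trace.* Let $\theta$ be large. Take $\eta\in C_c^\infty(0,\infty)$ with $0\le\eta\le1$ and $\eta=1$ on $[1/(2\theta),\theta]$. By (3.5) and the support of $\psi$,

$$(1-\eta(h\omega))^2\omega^{-2}\le\int_{t/h\notin[1/\theta,\theta]}f\otimes f\,d\tau .$$

By (3.7) and (3.8), $\|Tf_{P,t}\|^2\le C\min\{(t/h)^{2m-2},(h/t)^{2m}\}$. It follows that

$$\|T(1-\eta(h\omega))\omega^{-1}\|_2^2\le C\theta^{2-2m}.\tag{5.5}$$

So we may replace $\omega^{-1}$ in (5.2) by $\eta(h\omega)\omega^{-1}=h\,b(h\omega)$, where $b(x)=\eta(x)/x$, and let $\theta\to\infty$ at the end. After this replacement (5.2) equals $h^2\operatorname{tr}Z$, where

$$Z=b(h\omega)\,\Pi(I-\Pi)\,b(h\omega)\,\varphi(\Pi).$$

Choose $\eta_1\in C_c^\infty(0,\infty)$ equal to 1 on the support of $\eta$. Then $\eta_1(h\omega)^2Z=Z$. The first identity of (3.5), with $\eta_1$ in place of $\psi$, gives

$$h^2\operatorname{tr}Z=\int_S\big\langle f[x^{-m}\eta_1],\,Zf[x^{-m}\eta_1]\big\rangle\,dP .$$

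The integrand is bounded uniformly in $h$ and $P$. Applying (5.3) to each factor $\Pi$ in turn, and then a Riemann sum as in (3.6), we see that it tends to

$$\frac1{2\pi}\int_0^\infty\eta(x)^2\,s_P(1-s_P)\,\varphi(s_P)\,\frac{dx}x .$$

Now let $\theta\to\infty$ and substitute $s=s_P(x)$. Since $ds=-2m\,s(1-s)\,dx/x$, the density $p(P)$ drops out. After integration over $S$ we obtain

$$\Phi\to\frac1m\int_0^1\varphi(s)\,ds .$$

This equals $1/(2m)$ and $1/(6m)$ for the two choices of $\varphi$. Multiplying by $c^2$, we have

THEOREM 3. *Let $m>1$ and $\lambda\to0$, and let the designs satisfy* (5.1) *for some continuous positive density $p$. Then*

$$\mathcal E(\lambda)\to\frac{(2m-1)^4}{8m},\qquad \|A(\lambda)-\hat A(\lambda)\|_2^2\to\frac{(2m-1)^4}{24m}.$$

In particular, the bounds of Theorem 1 on these two quantities have the right order. Along such networks the total cost of the pseudo-spline tends to a positive constant, which is the same for every $p$.
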